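\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\def\eps{\varepsilon}
\def\E{\mathbb E}
\def\N{\mathbb N}
\def\R{\mathbb R}
\def\Sc{\mathcal S}
\def\Fc{\mathcal F}
\def\Gc{\mathcal G}
\def\Var{\operatorname{Var}}
\def\Cov{\operatorname{Cov}}
\def\osc{\operatorname{osc}}
\def\TV{\mathrm{TV}}

\title{The Critical Entropy Weight for Time-Inconsistent MDPs:\\ Uniqueness, Policy Iteration and Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much entropy regularization is needed to make infinite-horizon Markov decision processes with non-exponential discounting solvable. The discount function is a mixture of geometric sequences, the state space is countable, and rewards range over an interval of length one. When the mixed discount factors are bounded away from one, we prove that a single critical entropy weight $\lambda_c$ governs uniqueness, convergence and computational complexity. Above $\lambda_c$, every model has exactly one regularized equilibrium, and policy iteration on a truncated horizon approaches it at an exponential rate independent of the model. Below $\lambda_c$, some finite model has several stationary equilibria, and finding an approximate one is PPAD-hard. Thus, unless PPAD can be solved in polynomial time, no efficient algorithm has a lower threshold than truncated policy iteration.

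We further determine $\lambda_c$ up to absolute constants for every summable mixture. It is comparable to the variance of $(1-\rho)^{-1/2}$, where $\rho$ is the random discount factor. This includes generalized hyperbolic discounting, and it shows that the relevant quantity is the dispersion of the discount factors. The proof rests on a martingale energy estimate whose constant does not depend on the horizon.
\end{abstract}

\section{Introduction}

An agent who discounts non-exponentially will later disagree with the plan she makes today. Since Strotz \cite{Strotz}, such an agent has been modelled as a sequence of selves, and a solution is a policy from which no self wishes to deviate. For Markov decision processes (MDPs), existence of randomized equilibria is known in considerable generality; see \cite{BHWZ,CW,JN}. Much less is known about uniqueness and computation. Infinite-horizon problems can have many equilibria \cite{KS}, and policy iteration no longer improves a value function.

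Entropy regularization has been proposed as a remedy. Huang, Yu and Zhang \cite{HYZ} prove that the regularized policy iteration algorithm (PIA) converges for finite-horizon diffusion problems; their infinite-horizon result needs a threshold on discounting. Bayraktar, Wang, Yu and Zhang \cite{BWYZ} obtain convergence for mean field games on a short horizon, and single out uniqueness under time inconsistency as an open problem.

Our starting point is the work of Cao and Wang \cite{CW} on infinite-horizon MDPs with a weighted discount function $\delta(k)=\int_{[0,\rho_0]}\rho^kF(d\rho)$, a class studied in \cite{EWZ}. They prove uniqueness and convergence of PIA when $\rho_0C_1/\lambda<1-\rho_0C_0$, where $\lambda$ is the entropy weight. They also exhibit a weakly discounted model on which PIA cycles. Their condition fails for every $\lambda$ once $\rho_0\geq1/C_0$, even if discounting is exponential. This leaves three questions. Where is the true boundary? Could a better algorithm succeed beyond it? And do uniqueness and computability break down together? We answer them for bounded rewards, with discounting as the source of time inconsistency.

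Our first main result, Theorem \ref{thm:sharp}, shows that there is a single boundary whenever $\rho_0<1$. Let $\lambda_c$ be the infimum of the entropy weights at which no model has two equilibria. For $\lambda>\lambda_c$, the PIA of \cite{CW}, run on the model cut off at date $T$, approximates the infinite-horizon equilibrium with an error exponentially small in $T$. For $\lambda<\lambda_c$, computing an approximate stationary equilibrium is PPAD-hard. The proof studies the response of one self to a small change in the incentives of a later self. If this response is bounded over all models, then it decays exponentially at every larger $\lambda$ (Lemma \ref{lm:decay}). If it is unbounded, then at every smaller $\lambda$ one can build an amplifier inside an MDP, and from it arbitrary circuits (Lemmas \ref{lm:gates} and \ref{lm:hard}).

Our second main result, Theorem \ref{thm:size}, locates the boundary. For every summable weighted discount function, including those with $\rho_0=1$,
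\[
\lambda_c\ \asymp\ \sup_{j\geq1}\Big[\sum_{k\geq j}\delta(k)-\delta(j)\sum_{k\geq0}\delta(k)\Big]\ \asymp\ \Var_F\big((1-\rho)^{-1/2}\big),
\]
with absolute constants. Adding up the influences of all later selves in the supremum norm leads instead to $\Var_F((1-\rho)^{-1})$. That quantity is too large by a factor of the horizon, and is infinite for $\delta(k)=(1+k)^{-\alpha}$ with $1<\alpha\leq2$. We avoid this loss by using the orthogonality of the choices of different selves.

Theorem \ref{thm:sharp} is an analogue of the theorems of Weitz \cite{Weitz} and Sly \cite{Sly}, which place the computational threshold of the hard-core model at its uniqueness threshold. PPAD-hardness of stationary equilibria is known for unregularized stochastic games with several players \cite{DGZ,JMS}. As there, we encode circuit values in action probabilities, and we reduce from the Pure-Circuit problem of \cite{DFHM}. Here the gates must work arbitrarily close to a threshold that is not known explicitly. Lemma \ref{lm:decay} is in the spirit of the enhancement method of Aizenman and Grimmett \cite{AG}, and our use of square summability for uniqueness recalls Johansson and \"Oberg \cite{JO}. Other borrowed tools are credited where they appear.

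Section \ref{sec:model} sets up the model and its linear response. Section \ref{sec:sharp} proves that the transition is sharp. Section \ref{sec:size} estimates the critical weight and gives examples.

\section{Models and preliminaries}\label{sec:model}

Fix a probability measure $F$ on $[0,1)$, and let $\rho_0\leq1$ be the supremum of its support. With $0^0=1$, set
\[
\delta(k):=\int\rho^kF(d\rho),\qquad H(\rho):=\frac1{1-\rho},\qquad D:=\sum_{k\geq0}\delta(k)=\int H\,dF .
\]
We assume throughout that $D<\infty$. Time inconsistency enters through the kernel
\begin{equation}\label{eq:Lambda}
\Lambda(j,k):=\delta(j+k)-\delta(j)\delta(k)=\iint_{\sigma<\rho}(\rho^j-\sigma^j)(\rho^k-\sigma^k)\,F(d\sigma)F(d\rho).
\end{equation}
It satisfies $0\leq\Lambda(j,k)\leq\delta(j+k)\leq\rho_0^{j+k}$. It vanishes if $F$ is a point mass, and otherwise $\Lambda(1,1)>0$.

A \emph{model} consists of a countable state space $\Sc$, a compact action space $A\subset\R^\ell$, transition probabilities $p(t,i,j,a)$, rewards $g(t,i,a)$, and reference probability measures $\mu(t,i)$ on $A$. The data are Borel in $a$, and $g$ takes values in an interval of length one. Adding a constant to $g$ changes no decision, so we take $g\in[-1,0]$ unless stated otherwise. A model is \emph{finite} if it is time-homogeneous, has finitely many states, and has at each state finitely many actions, all of positive reference weight.

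A \emph{policy} assigns a probability measure $\pi(t,i)$ on $A$ to each $(t,i)\in\N_0\times\Sc$. Given $\lambda>0$, we require its entropy cost $c(t,i):=\lambda\,\mathrm{KL}(\pi(t,i)\,|\,\mu(t,i))$ to be bounded. Let $X_t$ and $\alpha_t$ be the state and action at date $t$, and write
\[
g_t:=g(t,X_t,\alpha_t),\qquad c_t:=c(t,X_t),\qquad r_t:=g_t-c_t .
\]
We call $r_t$ the \emph{net reward}. The self at date $t$ receives the expectation of $\sum_{k\geq0}\delta(k)r_{t+k}$. Define
\begin{align*}
Q^\pi(t,i,a)&:=g(t,i,a)+\E\Big[\sum_{k\geq1}\delta(k)r_{t+k}\,\Big|\,X_t=i,\ \alpha_t=a\Big],\\
\Phi_\lambda(\pi)(t,i)(da)&:=\frac{e^{Q^\pi(t,i,a)/\lambda}\mu(t,i)(da)}{\int_Ae^{Q^\pi(t,i,a')/\lambda}\mu(t,i)(da')} .
\end{align*}
By the Gibbs variational principle, no self gains from changing her own decision exactly when $\pi=\Phi_\lambda(\pi)$; compare \cite[Proposition 3.1]{CW}. We call such a policy an \emph{equilibrium}.

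\begin{Remark}
Taking $\mu$ to be normalized Lebesgue measure gives the entropy of \cite{CW}, up to a constant. General reference measures are only a convenience. Each $\mu(t,i)$ is the image of Lebesgue measure on $[0,1]$ under a Borel map, and composing the data with these maps gives an equivalent model. Likewise, rational weights in a finite model can be made uniform by duplicating actions.
\end{Remark}

\begin{Definition}
The \emph{critical entropy weight} is
\[
\lambda_c:=\inf\{\lambda>0:\text{every model has at most one equilibrium at weight }\lambda\}.
\]
\end{Definition}

Multiplying $g$ and $\lambda$ by the same positive number does not change the equilibria. Hence the set above contains $(\lambda_c,\infty)$.

We use the following algorithm, which we call \emph{truncated PIA}.
\begin{itemize}
\item \textbf{Initialization:} choose $T$, replace $g$ by $0$ at all dates $t\geq T$, and start from $\pi=\mu$.
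\item \textbf{Iteration:} replace $\pi$ by $\Phi_\lambda(\pi)$, $T$ times. Call the result $\pi^T$.
\end{itemize}
The update at a date depends only on later dates. So after $n$ iterations the rules at dates $t\geq T-n$ no longer change, and $\pi^T$ is an equilibrium of the truncated model. For a finite model, it can be computed backward in time with $O(T^2)$ applications of transition matrices to vectors.

\subsection{Preliminaries on equilibria}

Let $\Fc_t$ be generated by the history up to $X_t$, and let $\Gc_t$ be generated by $\Fc_t$ and $\alpha_t$. Put
\[
\Delta_tY:=\E[Y|\Gc_t]-\E[Y|\Fc_t],\qquad Q_t:=Q^\pi(t,X_t,\alpha_t).
\]
The operators $\Delta_t$ are mutually orthogonal projections. Conditional expectations are computed from the Markov kernels, so they are defined at every state and action.

\begin{Lemma}\label{lm:bounds}
There are numbers $f_j\geq0$, depending only on $\delta$, with $\sum_{j\geq1}f_j=1-1/D$ and the following property. For every equilibrium, $W_t:=\sum_{k\geq0}\delta(k)\E[r_{t+k}|\Fc_t]$ satisfies
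\begin{equation}\label{eq:renewal}
Q_t=g_t+\sum_{j\geq1}f_j\E[W_{t+j}|\Gc_t],\qquad W_t=-\lambda\ln\E\big[e^{-Q_t/\lambda}\big|\Fc_t\big].
\end{equation}
Moreover, $Q_t,W_t\in[-D,0]$, $r_t\in[-2D,0]$, and
\begin{equation}\label{eq:cost}
c_t=\lambda\ln\E\Big[\exp\Big(-\frac1\lambda\sum_{k\geq0}\delta(k)\Delta_tr_{t+k}\Big)\Big|\Fc_t\Big].
\end{equation}
\end{Lemma}

\begin{proof}
Define $f_j$ by $\delta(k)=\sum_{j=1}^kf_j\delta(k-j)$ for $k\geq1$. Kaluza's theorem \cite{Kaluza} states that these numbers are nonnegative whenever $\delta$ is positive and log-convex with $\delta(0)=1$. By the Cauchy--Schwarz inequality it applies here, unless $F$ is concentrated at $0$, in which case $f_j=0$. Summing over $k$ gives $\sum f_j=1-1/D$, and substitution gives the first identity in \eqref{eq:renewal}. This is the representation of discounting as altruism toward later selves from \cite{SW}.

By definition $W_t=\E[Q_t|\Fc_t]-c_t$, so the Gibbs density is $d\pi/d\mu=e^{(Q_t-W_t)/\lambda}$. Integrating its reciprocal against $\pi$ gives the second identity. Since $\Delta_tQ_t=\sum_{k\geq0}\delta(k)\Delta_tr_{t+k}$, we also get \eqref{eq:cost}.

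Finally, $Q$ and $W$ are bounded and nonpositive, and $\inf W\geq\inf Q\geq-1+(1-1/D)\inf W$. Hence $Q_t,W_t\geq-D$ and $0\leq c_t\leq D$.
\end{proof}

\begin{Lemma}[Linear response]\label{lm:linear}
Let $\pi$ be an equilibrium, let $t<u$, and let $q_u$ be a bounded function of $(X_u,\alpha_u)$. Multiply the rule at date $u$ by $e^{\eps q_u/\lambda}$ and normalize. The derivative of $Q_t$ at $\eps=0$ is
\begin{equation}\label{eq:K}
K_{t,u}q_u:=\frac1\lambda\sum_{k\geq1}\Lambda(u-t,k)\,\E\big[q_u\,\Delta_ur_{u+k}\big|\Gc_t\big].
\end{equation}
\end{Lemma}

\begin{proof}
The likelihood ratio has derivative $s=\Delta_uq_u/\lambda$. Because $\pi$ is a Gibbs policy, $c_u$ has derivative $\E[sQ_u|\Fc_u]=\sum_{k\geq0}\delta(k)\E[sr_{u+k}|\Fc_u]$. Therefore $Q_t$ has derivative
\[
\sum_{k\geq0}\big(\delta(u-t+k)-\delta(u-t)\delta(k)\big)\E[sr_{u+k}|\Gc_t].
\]
The term $k=0$ vanishes, and $\E[\Delta_uq_u\cdot r_{u+k}|\Fc_u]=\E[q_u\Delta_ur_{u+k}|\Fc_u]$.
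\end{proof}

The total response, which includes the reactions of all intermediate selves, is given by
\begin{equation}\label{eq:R}
R_{u,u}:=I,\qquad R_{t,u}:=\sum_{t<v\leq u}K_{t,v}R_{v,u}=\sum_{t=t_0<\dots<t_m=u}K_{t_0,t_1}\cdots K_{t_{m-1},t_m}.
\end{equation}
Indeed, suppose that the rules at dates $t\leq n$ are determined by backward induction from data depending smoothly on a parameter. They are then smooth in the parameter, being obtained from finitely many smooth operations on bounded functions. Let $h_t$ be the derivative of $Q_t$ with these rules frozen. By the chain rule, the full derivative $q_t$ satisfies
\begin{equation}\label{eq:response}
q_t=h_t+\sum_{t<u\leq n}K_{t,u}q_u,\qquad\text{that is,}\qquad q_t=\sum_{t\leq u\leq n}R_{t,u}h_u .
\end{equation}

\subsection{Forgetting the distant future}

We say that \emph{forgetting holds with modulus $\omega$} if $\omega(n)\to0$ and the following is true. Whenever two models have the same data at all dates before $T$, any equilibria $\pi_0,\pi_1$ of these models satisfy
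\[
\|\pi_0(t,i)-\pi_1(t,i)\|_{\TV}\leq\omega(T-t),\qquad t<T,\ i\in\Sc .
\]

\begin{Lemma}\label{lm:forget}
If forgetting holds with modulus $\omega$, then every model has exactly one equilibrium $\pi^*$, and $\|\pi^T(t,i)-\pi^*(t,i)\|_{\TV}\leq\omega(T-t)$ for $t<T$. If the model is time-homogeneous, then $\pi^*$ is stationary.
\end{Lemma}

\begin{proof}
Uniqueness is immediate. For each $t$, the sequence $\pi^T(t,i)$ is Cauchy uniformly in $i$, with the stated rate. Its densities lie in $[e^{-D/\lambda},e^{D/\lambda}]$, so the entropy costs converge too. Since $\delta$ is summable, we may pass to the limit in the equilibrium equation. Stationarity follows by applying uniqueness to the time shift of $\pi^*$.
\end{proof}

To prove forgetting we join $\pi_0$ to $\pi_1$ by a path of equilibria. For $\tau\in[0,1]$, toss a coin at date $T$ and record the outcome in the state. With probability $\tau$ continue with the second model and $\pi_1$, and otherwise with the first model and $\pi_0$. Define the rules before $T$ by backward induction. This gives an equilibrium $\pi_\tau$ of an enlarged model, which for $\tau=0,1$ agrees with the given policies before $T$. The derivative $q_t=\partial_\tau Q_t$ satisfies \eqref{eq:response} with $n=T-1$ and
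\begin{equation}\label{eq:h}
h_t=\int\rho^{T-t}\,\E[\xi_\rho(X_T)|\Gc_t]\,F(d\rho).
\end{equation}
Here $\xi_\rho(i)$ is the value of $\E[\sum_{k\geq0}\rho^kr_{T+k}|X_T=i]$ under $\pi_1$ minus its value under $\pi_0$. Also,
\begin{equation}\label{eq:TV}
\|\partial_\tau\pi_\tau(t,i)\|_{\TV}\leq\lambda^{-1}\E\big[|\Delta_tq_t|\,\big|\,X_t=i\big].
\end{equation}

\section{A sharp transition at the critical entropy weight}\label{sec:sharp}

A stationary policy of a finite model is an \emph{$\eps$-fixed point} if $\max_i\|\pi(i)-\Phi_\lambda(\pi)(i)\|_{\TV}\leq\eps$. In complexity statements, $F$ and $\lambda$ are fixed, and the input is a finite model with rational data.

\begin{Theorem}\label{thm:sharp}
Suppose that $\rho_0<1$.
\begin{itemize}
\item[(i)] If $\lambda>\lambda_c$, every model has exactly one equilibrium $\pi^*$. There are $C<\infty$ and $\theta<1$, depending only on $F$ and $\lambda$, such that truncated PIA satisfies
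\[
\sup_{i\in\Sc}\|\pi^T(t,i)-\pi^*(t,i)\|_{\TV}\leq C\theta^{T-t},\qquad t<T .
\]
\item[(ii)] If $0<\lambda<\lambda_c$, some finite model has at least two stationary equilibria. Moreover, there is $\eps>0$ such that finding an $\eps$-fixed point is PPAD-hard, even for models with a bounded number of actions and of successors per state.
\end{itemize}
\end{Theorem}

\begin{Remark}
By Theorem \ref{thm:size} below, $0<\lambda_c<\infty$ unless discounting is exponential, so both phases occur. We make no assertion at $\lambda=\lambda_c$. We also do not assert that PIA converges throughout the first phase without truncation.
\end{Remark}

\subsection{Proof of Theorem \ref{thm:sharp}}

We first change coordinates. Instead of fixing a model and solving for its equilibrium, we fix the law of the process and its net rewards, and solve for the model.

A \emph{tree} is a finite probability space with a filtration $\Fc_0\subset\Gc_0\subset\Fc_1\subset\Gc_1\subset\cdots$, where $\Fc_0$ is trivial, together with $\Gc_t$-measurable variables $r_t$ that vanish for large $t$. Given $\lambda$, define $c_t$ by \eqref{eq:cost} and put $g_t:=r_t+c_t$. Define $K$ and $R$ by \eqref{eq:K} and \eqref{eq:R}. The tree is \emph{$\lambda$-admissible} if $\osc g_t\leq1$ for every $t$. With operator norms taken in $L^\infty$, let
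\[
\gamma_n(\lambda):=\sup\{\|R_{0,n}\|:\text{the tree is $\lambda$-admissible}\}.
\]

Every admissible tree is an equilibrium of a model. To see this, add constants to finitely many $r_t$ so that $g_t\in[-1,0]$; this changes neither $c$ nor $K$. Take the atoms of $\Fc_t$ as states, the atoms of $\Gc_t$ as actions, and the conditional probabilities as $\pi$ and $p$. Define the reference measures by
\[
\frac{d\mu}{d\pi}=\exp\Big(-\frac1\lambda\Big[c_t+\sum_{k\geq0}\delta(k)\Delta_tr_{t+k}\Big]\Big).
\]
By \eqref{eq:cost} they are probability measures. The entropy cost of $\pi$ is then $c_t$, and $\pi=\Phi_\lambda(\pi)$. In particular, Lemma \ref{lm:bounds} lets us assume that $r_t\in[-2D,0]$.

\begin{Lemma}\label{lm:trees}
\begin{itemize}
\item[(i)] Let $0<\lambda'<\lambda$ and $\eps_0:=(\lambda/\lambda'-1)/(6D)$. If $r$ is $\lambda$-admissible and $\sup_t\|r_t'-r_t\|_\infty\leq\eps_0$ on the same filtered space, then $(\lambda'/\lambda)r'$ is $\lambda'$-admissible. Its operators $K$ at weight $\lambda'$ are those of $r'$ at weight $\lambda$.
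\item[(ii)] Every equilibrium of every model satisfies $\|R_{t,u}\|\leq\gamma_{u-t}(\lambda)$.
\end{itemize}
\end{Lemma}

\begin{proof}
\textbf{Part (i).} By \eqref{eq:cost}, $|c_t'-c_t|\leq2D\eps_0$. So $\osc g_t'\leq1+6D\eps_0=\lambda/\lambda'$. Multiplying $r'$ and $\lambda$ by $\lambda'/\lambda$ multiplies $g'$ by this factor and preserves $K$.

\textbf{Part (ii).} We may take $t=0$ and $u=n$. Keep $\pi$ and $p$ fixed. For $m>n$, put $Q^m_t=W^m_t=r^m_t=0$ for $t\geq m$. For $t<m$, define $Q^m_t$ and $W^m_t$ backward in time by \eqref{eq:renewal}, and put
\[
r^m_t:=g_t-\E[Q^m_t|\Fc_t]+W^m_t .
\]
Then $\E[r^m_t|\Fc_t]=W^m_t-\sum_jf_j\E[W^m_{t+j}|\Fc_t]$. Inverting this convolution gives $W^m_t=\sum_k\delta(k)\E[r^m_{t+k}|\Fc_t]$, and hence $\Delta_tQ^m_t=\sum_k\delta(k)\Delta_tr^m_{t+k}$. So for $t<m$, formula \eqref{eq:cost} applied to $r^m$ returns the cost $g_t-r^m_t$, and the associated reward is again $g_t$.

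The map $Q\mapsto-\lambda\ln\E[e^{-Q/\lambda}|\Fc_t]$ is monotone and commutes with adding constants. Thus $W^m_t\in[-D,0]$, and $e_t:=\limsup_m\|W^m_t-W_t\|_\infty$ satisfies $e_t\leq\sum_jf_je_{t+j}$. As $\sum f_j<1$, all $e_t$ vanish. So $r^m_t\to r_t$ uniformly for each $t$, and the corresponding operators $R^m_{0,n}$ converge to $R_{0,n}$.

Now fix $m$, a function $h$ with $|h|\leq1$, and an initial pair $(i_0,a_0)$. The costs \eqref{eq:cost} of $r^m$ and the functions $R^m_{t,n}h$ are computed backward in time. This computation uses finitely many integrals of bounded functions against each measure $\pi(t,i)$ and $p(t,i,\cdot,a)$. The mean of a bounded $\R^d$-valued function lies in the convex hull of its range. We can therefore replace each of these measures by a finitely supported one giving the same integrals. The histories starting from $(i_0,a_0)$ then form an admissible tree with the same value of $(R^m_{0,n}h)(i_0,a_0)$. Its modulus is at most $\gamma_n(\lambda)$. Let $m\to\infty$.
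\end{proof}

The next lemma rules out an interval of weights in which responses neither grow nor decay.

\begin{Lemma}\label{lm:decay}
Let $\rho_0<1$ and $\lambda>\lambda'$. If $\bar\gamma:=\sup_n\gamma_n(\lambda')<\infty$, then $\gamma_n(\lambda)$ decays exponentially.
\end{Lemma}

\begin{proof}
Here $C$ denotes constants depending only on $F$ and $\lambda$. By \eqref{eq:K}, $\|K_{t,u}\|\leq C\rho_0^{u-t}$. Splitting each chain in \eqref{eq:R} where it crosses a date $a\in\{1,\dots,n\}$ gives
\begin{equation}\label{eq:cut}
R_{0,n}=\sum_{0\leq t<a\leq u\leq n}R_{0,t}K_{t,u}R_{u,n}.
\end{equation}
Suppose that a $\lambda$-admissible tree has $R_{0,n}h\geq b>0$ on some atom of $\Gc_0$, with $|h|\leq1$. In the first three steps we bound $n$ in terms of $b$, uniformly over trees.

\textbf{Step 1: perturbation.} Let $L$ and $N$ be integers to be chosen. Take $J$ windows of $L$ consecutive dates in $\{1,\dots,n-1\}$, separated by gaps of at least $N$ dates. Attach a variable $z_u$ to each date in a window, put $z_u=1$ elsewhere, and define
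\[
r^z_v:=r_v+\sum_{u\geq0,\ v-N\leq u<v}(z_u-1)\Delta_ur_v .
\]
The $\Delta_u$ are mutually orthogonal projections. So passing from $r$ to $r^z$ multiplies the terms $k\leq N$ in \eqref{eq:K} by $z_u$ and leaves the other terms unchanged. Let $P(z)$ be the value of $R^z_{0,n}h$ on the chosen atom. By \eqref{eq:R}, $P$ is affine in each variable separately.

Put $\eps:=\min\{1,\eps_0/(2DL)\}$. At most one window contributes to each $r_v^z$. Hence Lemma \ref{lm:trees} gives
\begin{equation}\label{eq:cube}
\|R^z_{t,u}\|\leq\bar\gamma\quad\text{for all }t\leq u,\qquad\text{whenever }\max_v|z_v-1|\leq\eps .
\end{equation}

\textbf{Step 2: switching off a window.} Start from $z$ as in \eqref{eq:cube}, and set the variables of one window $I=\{a,\dots,a+L-1\}$ to zero. In \eqref{eq:cut}, the factors $R_{0,t}$, and the factors $R_{u,n}$ with $u\geq a+L$, do not involve these variables. Their norms are at most $\bar\gamma$. For $u\in I$ we now have $\|K_{t,u}\|\leq C\rho_0^{u-t+N}$, and at most $L$ applications of the recursion \eqref{eq:R} give $\|R_{u,n}\|\leq C^L\bar\gamma$. Therefore
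\[
|P|\leq C\bar\gamma^2\big(\rho_0^L+C^L\rho_0^N\big).
\]
Choose $L$, and then $N$, so that the right-hand side is at most $b/2$.

\textbf{Step 3: increasing the response.} Suppose that $z$ is as in \eqref{eq:cube}, that $z=1$ on the window $I$, and that $P(z)\geq b$. In the variables $y_u=z_u-1$, $u\in I$, write
\[
P=\sum_{B\subset I}p_B\prod_{u\in B}y_u .
\]
We have $p_\emptyset\geq b$, while $P\leq b/2$ at $y\equiv-1$ by Step 2. So $|p_B|\geq2^{-L}b/2$ for some nonempty $B$.

Let the $y_u$ be independent and uniform on $\{-\eps,\eps\}$, and put $Y:=P-p_\emptyset$. Then $\E Y=0$. Testing $Y$ against $\prod_{u\in B}(y_u/\eps)$ gives $\E|Y|\geq\eps^L|p_B|$. So some choice of signs gives
\[
Y\geq\tfrac12\E|Y|\geq\tfrac b4(\eps/2)^L .
\]
Starting from $z\equiv1$, make such a choice in each window in turn. By \eqref{eq:cube}, we get $\frac{Jb}4(\eps/2)^L\leq\bar\gamma$. Thus the number of windows that fit is bounded, and so is $n$. This proves $\gamma_n(\lambda)\to0$.

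\textbf{Step 4: the rate.} Put $s_n:=\sum_{t\leq n}\rho_0^{n-t}\gamma_t(\lambda)$, so that $s_n\to0$. By \eqref{eq:cut}, $\gamma_{n+m+1}(\lambda)\leq Cs_ns_m$. Fix $m$ with $\rho_0+Cs_m<1$. Then
\[
s_{n+m+1}\leq\rho_0s_{n+m}+Cs_ms_n\leq(\rho_0+Cs_m)\max\{s_n,s_{n+m}\}
\]
for every $n$, which gives exponential decay.
\end{proof}

We turn to the opposite case. The next two lemmas do not require $\rho_0<1$. They assume that
\begin{equation}\label{eq:super}
\sup_n\gamma_n(\lambda_1)=\infty\qquad\text{for some }\lambda_1>\lambda .
\end{equation}
In particular $F$ is not a point mass, so $\Lambda(1,1)>0$.

We build finite models with rewards in $[-\frac12,\frac12]$. They contain an absorbing state $\dagger$ with reward $0$, and two payment states with rewards $\pm\frac12$ that lead to $\dagger$. These three states have a single action.

A \emph{unit} $v$ is a pair of states $v^+,v^-$ with actions $a=\pm1$ of equal reference weight. At $v^s$, action $a$ earns $-sa\,\delta(1)/4$. With probability $\frac12$ it leads to the payment state with reward $sa/2$. With probability $\frac12$ it leads to a \emph{consultation}, whose law may depend on $a$ but not on $s$.

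For the self at $v^s$, the immediate reward and the expected payment cancel. Hence $Q^\pi(v^+,\cdot)=Q^\pi(v^-,\cdot)$ for every policy. Call a stationary policy \emph{symmetric} if $\pi(v^+)=\pi(v^-)$ for every unit, and let $x_v\in[-1,1]$ be the common mean action. Under a symmetric policy, a self acting $j$ dates before the process arrives at $v^s$ values the future from that arrival at
\begin{equation}\label{eq:read}
L_{v,j}+\tfrac14\Lambda(j,1)\,s\,x_v,
\end{equation}
where $L_{v,j}$ does not depend on $s$. Everything behind $v$ is contained in $L_{v,j}$. We shall arrange that this term affects no decision.

\begin{Lemma}\label{lm:gates}
Assume \eqref{eq:super}. There is $\eta\in(0,\frac12)$ with the following property. For every continuous $\phi:[-1,1]^2\to[-\eta,\eta]$ there is a finite acyclic collection of states, with an output unit $v$, that can be attached to any two input units $u,u'$ so that:
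\begin{itemize}
\item[(a)] under any symmetric policy, the Gibbs response at each state of the collection is a fixed continuous function of $x_u$, $x_{u'}$, and the rules at later states of the collection;
\item[(b)] solving these equations gives $x_v=\tilde\phi(x_u,x_{u'})$, where $\tilde\phi$ is continuous and $\|\tilde\phi-\phi\|_\infty\leq\eta/4$.
\end{itemize}
\end{Lemma}

\begin{proof}
\textbf{Step 1: logit units.} Let $\sum_u|w_u|\leq1$. Under action $a$, let the consultation lead to $u^{a\operatorname{sgn}w_u}$ with probability $|w_u|$, and otherwise to $\dagger$. By \eqref{eq:read}, the Gibbs response has mean $\tanh(w_0\sum_uw_ux_u)$, where $w_0:=\Lambda(1,1)/(8\lambda)$. A unit with the single action $a=1$ and consultation $\dagger$ supplies the constant input $1$. So we can realize $\tanh(w\cdot x+b)$ whenever $\|w\|_1+|b|\leq w_0$.

\textbf{Step 2: an amplifier.} By \eqref{eq:super} and Lemma \ref{lm:trees}(i), there is a fixed $\eps\in(0,1)$ with the following property. For every $M>1$ there are a $\lambda$-admissible tree $r$, a date $n\geq1$, and $h$ with $|h|\leq1$, such that $R_{0,n}h\geq M$ on some atom of $\Gc_0$, and such that the tree
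\[
r_t':=r_t\quad(t\leq n),\qquad r_t':=r_t/(1-\eps)\quad(t>n)
\]
is also $\lambda$-admissible.

Take the part of the tree that follows this atom, with the tree date included in the state. Use the rewards and reference measures of $r$ at dates $1,\dots,n$, and those of $r'$ afterwards. Shift the rewards of each date into $[-\frac12,\frac12]$, and let the last date lead to $\dagger$. Make two copies, indexed by $a=\pm1$. In copy $a$, after the action at date $n$, the process stays in the tree with probability $1-\eps$. With probability $\eps$ it moves to $u^s$, where $u$ is the input unit and the sign $s$ has conditional mean $a\bar h/2$. Here $\bar h:=\Delta_nh$ is a fixed function on the tree. Finally, let the consultation of a new unit $v$ under action $a$ lead to copy $a$.

Selves after date $n$ do not see the input, and they play as in the tree. For earlier selves, the factors $1-\eps$ and $1/(1-\eps)$ cancel. The probability and the date of reaching $u$ do not depend on any action. So neither the terms $L_{u,j}$ nor the reward shifts affect any decision. By \eqref{eq:read}, the equations at dates $t\leq n$ are those of the original tree, with
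\[
\tfrac\eps8\,\Lambda(n+1-t,1)\,a\,x_u\,\E[\bar h|\Gc_t]
\]
added to $Q_t$. The expectation is taken under the rules actually used. At $x_u=0$, the solution is the original tree. There the added term has derivative $\frac\eps8\Lambda(1,1)a\bar h$ in $x_u$ for $t=n$, and derivative zero for $t<n$.

Thus $x_v=\psi(x_u)$ for a smooth function $\psi$ with $\psi(0)=0$. Since $R_{0,n}\bar h=R_{0,n}h$, formula \eqref{eq:response} gives
\[
m:=\psi'(0)\geq\frac{\eps\Lambda(1,1)M}{16\lambda}.
\]
Choose $M$ so that $m\geq2$.

\textbf{Step 3: a cascade.} Choose $C_0\geq1$ with $|\psi(x)-mx|\leq C_0x^2$ on $[-1,1]$, and put $\eta:=1/(64C_0)$. Let $|y|\leq2\eta$ and $k\geq1$. Put $y_l:=m^{k-l}\psi^{\circ l}(m^{-k}y)$ for $0\leq l\leq k$. Then $|y_{l+1}-y_l|\leq C_0m^{l-k-1}y_l^2$ and $\sum_{l<k}m^{l-k-1}\leq\frac12$. By induction $|y_l|\leq4\eta$, and
\begin{equation}\label{eq:cascade}
|\psi^{\circ k}(m^{-k}y)-y|\leq8C_0\eta^2=\eta/8 .
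\end{equation}

\textbf{Step 4: approximation.} The functions $\tanh(w\cdot x+b)$ with $\|w\|_1+|b|\leq w_0$ span a dense subspace of $C([-1,1]^2)$. We recall the argument of \cite{LLPS}. Suppose that a signed measure $\nu$ annihilates them. Differentiation at $w=0$ gives $\tanh^{(i+j)}(b)\int x_1^ix_2^j\,d\nu=0$ for $|b|<w_0$. No derivative of $\tanh$ vanishes on an interval, so all moments of $\nu$ vanish, and $\nu=0$.

Choose a linear combination $\phi_1$ of these functions within $\eta/16$ of $\phi$, and realize each function by a logit unit. For large $k$, one further logit unit realizes $\tanh(m^{-k}\phi_1)$. This equals $m^{-k}y$ with $|y-\phi_1|\leq\eta/16$. Follow it by $k$ amplifiers and apply \eqref{eq:cascade}.
\end{proof}

\begin{Lemma}\label{lm:hard}
Under \eqref{eq:super}, the conclusions of Theorem \ref{thm:sharp}(ii) hold at weight $\lambda$.
\end{Lemma}

\begin{proof}
Write $[y]:=\max\{-\eta,\min\{\eta,y\}\}$. Apply Lemma \ref{lm:gates} to $\phi(x)=[2x]$, and use the output unit as the input. The function $\tilde\phi$ maps each of $[\eta/2,1]$ and $[-1,-\eta/2]$ into itself, so it has a fixed point in each. By (a) and (b), each fixed point extends to a stationary equilibrium.

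For hardness we use Pure-Circuit, which is PPAD-complete \cite{DFHM}. An instance is a finite set of nodes, each the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ to the nodes, subject to these conditions.
\begin{itemize}
\item NOT: if the input is in $\{0,1\}$, the output is its negation.
\item OR: the output is $1$ if some input is $1$, and is $0$ if both inputs are $0$.
\item PURIFY: at least one of the two outputs is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
\end{itemize}
Represent each node by the output unit of a collection from Lemma \ref{lm:gates}. Use $[-2x]$ for NOT, $[2\max\{x,x'\}]$ for OR, and $[4x+\eta]$ and $[4x-\eta]$ for the outputs of PURIFY. Decode $x_v\geq\eta/2$ as $1$, $x_v\leq-\eta/2$ as $0$, and other values as $\bot$. If each output is within $\eta/2$ of its target function, then the decoded assignment satisfies every gate. The model has size linear in the instance, and is assembled from finitely many fixed pieces.

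It remains to allow errors. On these models the reference weights are bounded below, so entropy costs are bounded and uniformly continuous. Since $\delta$ is summable, $\Phi_\lambda(\pi)$ is uniformly continuous in the policy and in the data, in the supremum over states, with a modulus independent of the instance. Replace the data of the fixed pieces by rational data within $\eps$, and let $\pi$ be an $\eps$-fixed point of the resulting model. Then $\pi$ is an $o(1)$-fixed point of the original model as $\eps\to0$, uniformly over instances.

The responses at $v^+$ and $v^-$ coincide. So replacing each $\pi(v^-)$ by $\pi(v^+)$ gives a symmetric $o(1)$-fixed point. By (a), (b) and induction through each fixed collection, every output is within $\eta/4+o(1)$ of its target. This is less than $\eta/2$ for a small fixed $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\textbf{Part (i).} Choose $\lambda'\in(\lambda_c,\lambda)$. If $\sup_n\gamma_n(\lambda')=\infty$, Lemma \ref{lm:hard} gives two equilibria at weights in $(\lambda_c,\lambda')$, which is impossible. So Lemma \ref{lm:decay} shows that $\gamma_n(\lambda)$ decays exponentially. In \eqref{eq:h} we have $|h_u|\leq2D\rho_0^{T-u}/(1-\rho_0)$. By \eqref{eq:response} and Lemma \ref{lm:trees}(ii),
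\[
\|q_t\|_\infty\leq\sum_{t\leq u<T}\gamma_{u-t}(\lambda)\|h_u\|_\infty\leq C\theta^{T-t}
\]
for some $\theta<1$, uniformly in $\tau$ and in the models. Integrate \eqref{eq:TV} over $\tau$ and apply Lemma \ref{lm:forget}.

\textbf{Part (ii).} Choose $\lambda_1\in(\lambda,\lambda_c)$. If $\sup_n\gamma_n(\lambda_1)<\infty$, the argument just given proves uniqueness at all weights above $\lambda_1$. This contradicts the definition of $\lambda_c$. So \eqref{eq:super} holds, and Lemma \ref{lm:hard} applies.
\end{proof}

\section{The size of the critical weight under weighted discounting}\label{sec:size}

We now allow $\rho_0=1$. Define
\[
\kappa:=\sup_{j\geq1}\sum_{k\geq1}\Lambda(j,k)=\sup_{j\geq1}\Big[\sum_{k\geq j}\delta(k)-\delta(j)D\Big],\qquad V:=\Var_F\big(\sqrt H\big).
\]
The bracket compares two valuations of a unit annuity starting in $j$ periods. One is made today. The other is made in $j$ periods and then discounted to today.

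\begin{Theorem}\label{thm:size}
There is an absolute constant $C_*$ such that, for every $F$ with $D<\infty$,
\[
\frac\kappa8\leq\lambda_c\leq C_*\kappa,\qquad\frac V8\leq\kappa\leq4V .
\]
More precisely:
\begin{itemize}
\item[(i)] If $\lambda\geq C_*\kappa$, every model has exactly one equilibrium. Truncated PIA converges to it as $T-t\to\infty$, uniformly over models and states.
\item[(ii)] If $0<\lambda<\kappa/8$, the conclusions of Theorem \ref{thm:sharp}(ii) hold.
\end{itemize}
\end{Theorem}

\subsection{Examples}

\emph{Strong discounting.} If $\rho_0\leq\frac12$, then $\lambda_c\asymp\Var_F(\rho)=\delta(2)-\delta(1)^2\leq\rho_0^2/4$. The required weight is at most of second order in $\rho_0$, whereas the sufficient condition of \cite{CW} is of first order.

\emph{Quasi-hyperbolic discounting.} If $\delta(k)=\beta\rho_0^k$ for $k\geq1$, with $0<\beta<1$, then
\[
\lambda_c\asymp\kappa=\frac{\beta(1-\beta)\rho_0^2}{1-\rho_0}.
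\]

\emph{Generalized hyperbolic discounting.} The function $\delta(k)=(1+bk)^{-\alpha}$, with $b>0$ and $\alpha>1$, is a summable mixture with $\rho_0=1$. Since $\kappa\leq D$, every weight $\lambda\geq C_*D$ gives uniqueness in all models. No moment of $\delta$ and no mixing condition on the chain is needed.

\emph{The cycling example of \cite{CW}.} There $F$ gives equal mass to $0.99$ and $0.01$. Then $\kappa>24$, so $\lambda_c>3$. The weight $0.01$ used in that example lies far inside the phase in which the general problem is PPAD-hard.

\subsection{Proof of Theorem \ref{thm:size}}

In this subsection $C$ denotes absolute constants. For $\sigma<\rho$, put
\[
\zeta:=\frac{\rho-\sigma}{1-\sigma}=1-\frac{H(\sigma)}{H(\rho)},\qquad a(n):=\rho^n-\sigma^n,\qquad b(n):=a(n)-a(n+1).
\]
Double integrals are over $\{\sigma<\rho\}$ with respect to $F\otimes F$. We have
\begin{equation}\label{eq:b}
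b(n)=(1-\rho)a(n)-(\rho-\sigma)\sigma^n .
\end{equation}
Also $\sum_na(n)=\zeta H(\rho)$ and $\sum_nna(n)\leq H(\rho)^2-H(\sigma)^2\leq2\zeta H(\rho)^2$. It follows that
\begin{equation}\label{eq:bsum}
0\leq a(n)\leq\zeta,\qquad\sum_{n\geq1}|b(n)|\leq2\zeta,\qquad\sum_{n\geq1}n|b(n)|\leq3\zeta H(\rho).
\end{equation}

\begin{Lemma}\label{lm:variance}
We have $V/8\leq\kappa\leq4V$ and $\iint\zeta^2(D+H(\rho))\leq16V$.
\end{Lemma}

\begin{proof}
Put $x=\sqrt{H(\rho)}$ and $y=\sqrt{H(\sigma)}$. Then $\zeta x\leq2(x-y)$ and $\iint(x-y)^2=V$. By \eqref{eq:Lambda} and \eqref{eq:bsum}, $\kappa\leq\iint\zeta^2H(\rho)\leq4V$. Next, $\zeta\sqrt D\leq2(x-y)+|x-\sqrt D|$, and
\[
\int(\sqrt H-\sqrt D)^2dF=2\sqrt D\Big(\sqrt D-\int\sqrt H\,dF\Big)\leq2V .
\]
So $\iint\zeta^2D\leq8V+4V$.

For the lower bound, note that $\kappa=\sup_j\Cov_F(\rho^j,H)$. Let $L\geq1$ be a median of $H$, and average over a geometric $j\geq1$ with mean $L$. This gives $\kappa\geq\Cov_F(\varphi(H),H)$ for the increasing function $\varphi(H)=(H-1)/(H+L-1)$. An independent copy of $H$ lies weakly on the other side of $L$ with probability at least $\frac12$. Therefore
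\begin{align*}
\kappa&\geq\frac14\int(\varphi(H)-\varphi(L))(H-L)\,dF=\frac14\int\frac{L(H-L)^2}{(H+L-1)(2L-1)}\,dF\\
&\geq\frac18\int(\sqrt H-\sqrt L)^2dF\geq\frac V8 .\qedhere
\end{align*}
\end{proof}

We shall use a standard energy inequality. Let $Z_u\in[0,B]$ be $\Gc_u$-measurable, and suppose that $Z_u-\E[Z_{u+1}|\Gc_u]\leq e_u$ with $e_u\geq0$. Then $\Var(Z_{u+1}|\Gc_u)\leq\E[Z_{u+1}^2|\Gc_u]-Z_u^2+2Be_u$. The left-hand side dominates $\E[(\Delta_{u+1}Z_{u+1})^2|\Gc_u]$. Summation gives
\begin{equation}\label{eq:energy}
\E\Big[\sum_{u=t+1}^{t+n}(\Delta_uZ_u)^2\Big|\Gc_t\Big]\leq B^2+2B\,\E\Big[\sum_{u=t}^{t+n-1}e_u\Big|\Gc_t\Big].
\end{equation}

Lemma \ref{lm:bounds} allows an entropy cost of order $D$ at a single date. The next lemma shows that such costs cannot be sustained.

\begin{Lemma}\label{lm:window}
If $\lambda\geq16\kappa$, every equilibrium satisfies
\[
\E\Big[\sum_{u=t+1}^{t+n}|r_u|\,\Big|\,\Gc_t\Big]\leq16(D+n),\qquad t\geq0,\ n\geq1 .
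\]
\end{Lemma}

\begin{proof}
Suppose first that $\delta(k)\geq\frac14$ for all $k<D/4$. Since $r\leq0$ and $W\geq-D$, each block of $\lceil D/4\rceil$ dates contributes at most $4D$. The total is at most $4D+16n$.

Otherwise $\delta(k)<\frac14$ for some $k<D/4$. Then $\kappa\geq(D-k)-D/4\geq D/2$, so $\lambda\geq8D$. Using $e^x\leq1+x+x^2$ for $|x|\leq1$ in \eqref{eq:cost}, we get $\lambda c_u\leq\E[(\Delta_uQ_u)^2|\Fc_u]$. Because $\delta$ is nonincreasing,
\[
-Q_u\leq1+\E[c_{u+1}-Q_{u+1}|\Gc_u].
\]
Apply \eqref{eq:energy} with $Z=-Q$ and $B=D$. For $\bar c:=\E[\sum_{u=t+1}^{t+n}c_u|\Gc_t]$ it gives $\lambda\bar c\leq D^2+2D(n+\bar c)$. Hence $\bar c\leq D+n$. The claim follows from $|r_u|\leq1+c_u$.
\end{proof}

Fix an equilibrium and an initial state. Consider sequences $y=(y_t)_{t\geq0}$ with $y_t=\Delta_ty_t$, with the norm $\|y\|_2^2:=\sum_t\E y_t^2$. For $\sigma<\rho$, define
\[
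Z_u:=\E\Big[\sum_{k\geq1}a(k)|r_{u+k}|\,\Big|\,\Gc_u\Big],\qquad m_u:=\Delta_uZ_u,\qquad(B_ny)_t:=\Delta_t\sum_{u=t+1}^{t+n}m_uy_u .
\]
Let $q_u$ be bounded and zero for large $u$, and let $y_u=\Delta_uq_u$. Since $a(j)=\sum_{n\geq j}b(n)$, formulas \eqref{eq:Lambda} and \eqref{eq:K} give
\begin{equation}\label{eq:boxes}
\Delta_t\sum_{u>t}K_{t,u}q_u=-\frac1\lambda\iint\sum_{n\geq1}b(n)(B_ny)_t .
\end{equation}

\begin{Lemma}\label{lm:box}
If $\lambda\geq16\kappa$, then $\|B_ny\|_2\leq C\zeta\,(D+H(\rho)+n)\|y\|_2$.
\end{Lemma}

\begin{proof}
\textbf{Step 1.} Summation by parts, Lemma \ref{lm:window} and \eqref{eq:bsum} give
\[
0\leq Z_u\leq\sum_{k\geq1}|b(k)|\cdot16(D+k)\leq48\zeta(D+H(\rho)).
\]
By \eqref{eq:b},
\[
Z_u-\E[Z_{u+1}|\Gc_u]\leq e_u:=\sum_{k\geq1}(\rho-\sigma)\sigma^{k-1}\E\big[|r_{u+k}|\,\big|\,\Gc_u\big].
\]
Lemma \ref{lm:window} bounds $\E[\sum_{u=t}^{t+n-1}e_u|\Gc_t]$ by $16\zeta(D+n)$. So \eqref{eq:energy} gives, for all $t$,
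\begin{equation}\label{eq:carleson}
\E\Big[\sum_{u=t+1}^{t+n}m_u^2\,\Big|\,\Gc_t\Big]\leq M:=C\zeta^2(D+H(\rho)+n)^2 .
\end{equation}

\textbf{Step 2.} We apply the usual proof of the martingale Carleson embedding on blocks of $n$ dates. Take a finitely supported test sequence $w_t=\Delta_tw_t$, with $w_t=0$ for $t<0$. Put $Y_u:=\sum_{u-n\leq t<u}w_t$. Then
\[
\sum_t\E[w_t(B_ny)_t]=\sum_{u\geq1}\E[Y_um_uy_u]\leq\|y\|_2\Big(\sum_{u\geq1}\E[Y_u^2m_u^2]\Big)^{1/2}.
\]
For $l\geq0$, let $I=\{ln+1,\dots,(l+1)n\}$. Consider the martingale $S_v:=\sum_{(l-1)n<t\leq v}w_t$, and put $S^*_v:=\max_{t\leq v}|S_t|$. For $u\in I$ we have $|Y_u|\leq2S^*_{u-1}$. Write $(S^*_{u-1})^2=\sum_{v\in I,\,v\leq u}d_v$, where $d_v\geq0$ is $\Gc_{v-1}$-measurable. By \eqref{eq:carleson} and Doob's inequality,
\[
\sum_{u\in I}\E[Y_u^2m_u^2]\leq4\sum_{v\in I}\E\Big[d_v\sum_{u\in I,\,u\geq v}m_u^2\Big]\leq4M\sum_{v\in I}\E d_v\leq16M\sum_{(l-1)n<t\leq(l+1)n}\E w_t^2 .
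\]
Each $t$ occurs for at most two values of $l$. So the sum over $l$ is at most $32M\|w\|_2^2$, and duality gives $\|B_ny\|_2\leq\sqrt{32M}\,\|y\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}]
The comparison of $\kappa$ and $V$ is in Lemma \ref{lm:variance}. The bounds on $\lambda_c$ follow from (i) and (ii).

\textbf{Part (i).} With the constant of Lemma \ref{lm:box}, put
\[
\eps_N:=\frac C\lambda\iint\sum_{n>N}|b(n)|\,\zeta\,(D+H(\rho)+n),\qquad N\geq0 .
\]
This bounds the norm of the part $n>N$ of the operator \eqref{eq:boxes}. By \eqref{eq:bsum} and Lemma \ref{lm:variance}, $\eps_0$ is at most an absolute multiple of $\kappa/\lambda$. Choose $C_*\geq16$ so that $\lambda\geq C_*\kappa$ implies $\eps_0\leq\frac12$. By dominated convergence, $\eps_N\to0$.

We prove forgetting. By a shift of time it suffices to consider date $0$. Fix the initial state and $\tau$, and work under the interpolating equilibrium $\pi_\tau$. Put $y_t:=\Delta_tq_t$ for $t<T$, and $y_t=h_t=0$ for $t\geq T$. Lemma \ref{lm:window}, applied to $\pi_0$ and $\pi_1$, and summation by parts give $|\xi_\rho|\leq C(D+H(\rho))$. The variables $\Delta_t\xi_\rho(X_T)$ are orthogonal. So \eqref{eq:h} and Minkowski's inequality give
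\[
\Big(\sum_{t\leq T-N}\E(\Delta_th_t)^2\Big)^{1/2}\leq\beta_N:=C\int\rho^N(D+H(\rho))\,F(d\rho).
\]
Here $\beta_0<\infty$ and $\beta_N$ decreases to $0$.

Let $x(n)$ be the norm of $y$ restricted to dates $t\leq T-n$. Apply $\Delta_t$ to the first equation in \eqref{eq:response} and use \eqref{eq:boxes}. This gives $x(0)\leq\beta_0+\frac12x(0)$, so $x(0)\leq2\beta_0$. The operators $B_1,\dots,B_N$ look at most $N$ dates ahead. Hence the same equation gives
\[
x(n+N)\leq\beta_N+\tfrac12x(n)+\eps_Nx(0),\qquad n\geq0 .
\]
Iterating, we obtain
\[
(\E y_0^2)^{1/2}=x(T)\leq2^{1-\lfloor T/N\rfloor}\beta_0+2\beta_N+4\eps_N\beta_0 .
\]
The infimum of the right-hand side over $N\geq1$ tends to $0$ as $T\to\infty$. It depends only on $T$, $F$ and $\lambda$. Integrate \eqref{eq:TV} over $\tau$ and apply Lemma \ref{lm:forget}.

\textbf{Part (ii).} Choose $\lambda_1\in(\lambda,\kappa/8)$, and then $j$ and $M$ with $\bar\Lambda:=\sum_{k=1}^M\Lambda(j,k)>8\lambda_1$. We build a tree with decision dates $0,j,\dots,Lj$. The process starts active. At each decision date $u$ at which it is active, the action is a fair sign $s_u$, and then a fair coin is tossed. On heads, the reward $g=s_u/2$ is paid at each of the next $M$ dates, and the process becomes inactive. On tails it stays active. All other rewards $g$ are zero, and there are no other choices.

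At an active decision date, take as entropy cost the constant $\lambda_1\ln\cosh\big(\sum_{k=1}^M\delta(k)/(4\lambda_1)\big)$, and put $r=g-c$. Later costs are independent of $s_u$. So on the active event $\Delta_ur_{u+k}=s_u/4$ for $1\leq k\leq M$, and all other $\Delta_ur_{u+k}$ vanish. Thus \eqref{eq:cost} holds, and the tree is $\lambda_1$-admissible.

For a decision date $u$, let $h_u:=s_0s_j\cdots s_u$ on the event that the process is active at $u$, and $h_u:=0$ otherwise. By \eqref{eq:K},
\[
K_{u-j,u}h_u=\frac{\bar\Lambda}{8\lambda_1}h_{u-j}.
\]
For $t<u-j$ we have $K_{t,u}h_u=0$, because $s_{u-j}$ has mean zero. Dates without a decision transmit nothing, since there $\Delta_t=0$. Therefore $R_{0,Lj}h_{Lj}=(\bar\Lambda/(8\lambda_1))^Lh_0$, which is unbounded in $L$. So \eqref{eq:super} holds, and Lemma \ref{lm:hard} completes the proof.
\end{proof}

\begin{Remark}
When $\rho_0=1$, Theorem \ref{thm:size} places the thresholds for uniqueness, uniform convergence and hardness within an absolute factor of one another. We have proved that they coincide only for $\rho_0<1$. Unbounded rewards, and rewards that depend on the evaluating self, are allowed in \cite{CW} but are not treated here.
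\end{Remark}

\begin{thebibliography}{99}

\bibitem{AG} M. Aizenman and G. Grimmett. Strict monotonicity for critical points in percolation and ferromagnetic models. \emph{J. Stat. Phys.} 63 (1991), 817--835.

\bibitem{BHWZ} E. Bayraktar, Y.-J. Huang, Z. Wang and Z. Zhou. Relaxed equilibria for time-inconsistent Markov decision processes. arXiv:2307.04227.

\bibitem{BWYZ} E. Bayraktar, Z. Wang, X. Yu and K. Zhang. Equilibrium for time-inconsistent mean field games: a systematic analysis by entropy regularization. arXiv:2605.14363, 2026.

\bibitem{CW} F. Cao and Z. Wang. Time-inconsistent MDPs with entropy regularization: equilibrium existence and policy iteration. arXiv:2608.20811, 2026.

\bibitem{DGZ} C. Daskalakis, N. Golowich and K. Zhang. The complexity of Markov equilibrium in stochastic games. \emph{COLT}, 2023. arXiv:2204.03991.

\bibitem{DFHM} A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos. Pure-Circuit: tight inapproximability for PPAD. \emph{J. ACM} 71 (2024). arXiv:2209.15149.

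\bibitem{EWZ} S. Ebert, W. Wei and X. Y. Zhou. Weighted discounting: on group diversity, time-inconsistency, and consequences for investment. \emph{J. Econom. Theory} 189 (2020).

\bibitem{HYZ} Y.-J. Huang, X. Yu and K. Zhang. Policy iteration achieves regularized equilibrium under time inconsistency. arXiv:2603.06145, 2026.

\bibitem{JN} A. Ja\'skiewicz and A. S. Nowak. Markov decision processes with quasi-hyperbolic discounting. \emph{Finance Stoch.} 25 (2021), 189--229.

\bibitem{JMS} Y. Jin, V. Muthukumar and A. Sidford. The complexity of infinite-horizon general-sum stochastic games. \emph{ITCS}, 2023. arXiv:2204.04186.

\bibitem{JO} A. Johansson and A. \"Oberg. Square summability of variations of $g$-functions and uniqueness of $g$-measures. \emph{Math. Res. Lett.} 10 (2003), 587--601.

\bibitem{Kaluza} T. Kaluza. \"Uber die Koeffizienten reziproker Potenzreihen. \emph{Math. Z.} 28 (1928), 161--170.

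\bibitem{KS} P. Krusell and A. A. Smith, Jr. Consumption--savings decisions with quasi-geometric discounting. \emph{Econometrica} 71 (2003), 365--375.

\bibitem{LLPS} M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks} 6 (1993), 861--867.

\bibitem{SW} M. S\'aez-Mart\'i and J. W. Weibull. Discounting and altruism to future decision-makers. \emph{J. Econom. Theory} 122 (2005), 254--266.

\bibitem{Sly} A. Sly. Computational transition at the uniqueness threshold. \emph{FOCS}, 2010. arXiv:1005.5584.

\bibitem{Strotz} R. H. Strotz. Myopia and inconsistency in dynamic utility maximization. \emph{Rev. Econom. Stud.} 23 (1955), 165--180.

\bibitem{Weitz} D. Weitz. Counting independent sets up to the tree threshold. \emph{STOC}, 2006.

\end{thebibliography}
\end{document}
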